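# A Phase Transition in Hybrid Causal Search for Latent Variable Models

Claude

*Autonomous unpublished manuscript*

## Abstract

When some common causes are unmeasured, *GES* outputs adjacencies that are not in the true partial ancestral graph (PAG), and the hybrid algorithm *GFCI* removes them with independence tests. We ask how many such adjacencies there are in the sparse random graphs on which *GFCI* was evaluated. The answer changes abruptly at a critical average degree, which is the blow-up time of an explicit differential equation. Below it, the large sample output of *GES* on $n$ variables has $O(n)$ edges, and *GFCI* needs polynomially many tests. Above it, the PAG still has $O(n)$ edges, but every DAG that is Markov to the distribution has $\Theta(n^2)$ edges, and *GFCI* makes exponentially many tests. Two of the four 1000-variable settings in the original study of *GFCI* lie on each side. A local version of *GFCI* needs only polynomially many tests and scores on both sides.

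## 1. Introduction

*GFCI* (Ogarrio et al., 2016) runs *GES*, which assumes that there are no latent confounders, and then repairs the resulting pattern with steps of *FCI*. Its authors illustrate the need for repair with a small graph in which *GES* adds three adjacencies. The appeal of the method is that the pattern should be close to the truth whenever the truth is sparse. We determine when this is so for their random graphs.

Let $d$ be the average degree of the causal graph. Let $\theta$ be the fraction of the common causes that are latent. Define the *critical degree* $d^*(\theta)$ as the time at which the solution of

$$r'(t)=f(t,r):=1+2\theta(1-e^{-t})\,r+\theta r^2,\qquad r(0)=0, \tag{1}$$

becomes infinite. For $d<d^*$, *GES* adds a bounded number of edges per variable. For $d>d^*$, the fraction of its adjacencies that are correct is $O(1/n)$, and no other search for a Markov DAG does better. The same threshold separates polynomial from exponential cost in the testing stage of *GFCI*.

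Section 2 reviews earlier work; Section 3 defines the model; Section 4 proves the results; Section 5 applies them to the settings of the original simulations; and Section 6 discusses their limits.

## 2. State of the Art

Chickering and Meek (2002) proved that *GES* finds an inclusion-optimal model in the presence of latent variables. This does not bound the size of the model. Most descriptions of the extra edges concern one latent variable at a time. Elidan et al. (2000) detect a latent variable by the near-clique it leaves, and Gonzales and Valizadeh (2024) by the triangles it leaves. Ghosh et al. (2026) find the correlation at which a single confounder induces an edge. Frot et al. (2019) treat dense patterns caused by a few latent variables with very many children. In our setting each latent variable has few children, and density is a collective effect.

Colombo et al. (2012) identify large **Possible-D-Sep** sets as the bottleneck of *FCI*. *FCI+* (Claassen et al., 2013) avoids them, with a bound on its tests that is polynomial when the maximum degree is fixed. The maximum degree of our graphs is unbounded. Ramsey et al. (2025) replace *GES* in *GFCI* by other DAG searches, and report that the PAG of the estimated DAG is often accurate without any repair. Our lower bounds apply to these DAG searches too.

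The role of *districts*, the sets connected by latent confounding, in factorizing a distribution is well known (Tian and Pearl, 2002). Jeong et al. (2024) study their effect on model testing experimentally, in graphs whose bidirected edges are drawn independently. We know of no earlier threshold for the size of the output of *GES* or for the cost of *GFCI*.

Our proofs adapt covered edge reversals (Chickering, 1995, 2002), the tree-graph bound of Aizenman and Newman (1984), the susceptibility method of Spencer and Wormald (2007), the partition counting of Luczak and McDiarmid (2001), and ball growing (Awerbuch, 1985).

## 3. Assumptions and Model

We use the graph terminology of Ogarrio et al. (2016). The causal DAG $G$ has observed variables $\mathbf O$ and latent variables $\mathbf L$. The distribution is Markov and faithful to $G$, and $P$ is its marginal over $\mathbf O$. We write $\mathbf{An}(\mathbf A)$ for the ancestors of $\mathbf A$ in $G$, including $\mathbf A$.

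A DAG over $\mathbf O$ is *Markov* if its d-separations hold in $P$. A pattern is *terminal* if its DAGs are Markov and none of them stays Markov after an edge is deleted. With a locally consistent score, the large sample output of *GES* is terminal (Chickering and Meek, 2002). Except in Section 4.6, we take the large sample limit first, so tests are answered correctly. We impose no depth limits.

*GFCI* initializes a graph $Q$ with the adjacencies of the pattern *PAT* output by *GES*. Three of its subsequent steps matter here.

- **Step B** removes an edge if some subset of the neighbors of one endpoint, possibly empty, separates the endpoints.
- **Step C′** orients an unshielded triple $\langle X,Y,Z\rangle$ of $Q$ as a collider if it is an unshielded collider in *PAT*, or if it is shielded in *PAT* and the recorded separating set omits $Y$.
- **Step D** tests each remaining edge against the subsets of **Possible-D-Sep** of its endpoints, until one separates them.

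Here **Possible-D-Sep**$(X)$ is computed after step C′. It contains the vertices reached from $X$ by a path of $Q$ on which every consecutive triple is a collider or a triangle (Colombo et al., 2012, Definition 3.3).

We use the following standard facts (Lauritzen et al., 1990; Richardson and Spirtes, 2002).

- $X$ and $Y$ are d-connected given $\mathbf S$ iff they are joined by a walk with all colliders in $\mathbf S$ and no non-collider in $\mathbf S$. Equivalently, they are joined by a path avoiding $\mathbf S$ in the moral graph of $\mathbf{An}(\mathbf S\cup\{X,Y\})$.
- If some observed set separates $X$ and $Y$, then so do their other observed ancestors.
- The maximal ancestral graph (MAG) of $G$ has the same adjacencies as the PAG. Two variables that are dependent given all other observed variables are joined in the MAG by a path whose interior vertices are all colliders.

**The random graph.** Number the vertices $1,\dots,n$. Choose $\lfloor dn/2\rfloor$ pairs uniformly, and direct each from the higher number to the lower. Then choose $\lfloor\lambda n\rfloor$ latent variables uniformly among the vertices with at least two children. This is the generator of Ogarrio et al. (2016, Section 5), with its list of common causes drawn up before any variable is hidden.

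The number of children of vertex $m$ is asymptotically Poisson with mean $dm/n$. So the fraction of vertices with at least two children tends to

$$a(d)=1-\frac{2-(2+d)e^{-d}}{d}.$$

We assume $\theta=\lambda/a(d)\in(0,1)$ and call this model $\mathcal G(n,d,\theta)$. "With high probability" (whp) refers to $n\to\infty$ with $d,\theta$ fixed. Positive constants $c,C$ depend only on $d$ and $\theta$.

Replacing $1-e^{-t}$ in (1) by $1$ and by $0$ gives

$$\frac{\arccos\sqrt\theta}{\sqrt{\theta(1-\theta)}}\le d^*(\theta)\le\frac{\pi}{2\sqrt\theta}. \tag{2}$$

The function $d^*$ is continuous, because solutions depend continuously on $\theta$ and $r'\ge\theta r^2$ gives $d^*\le t+1/(\theta r(t))$ for $0<t<d^*$.

In the *independent model* $\mathcal I(n,d,\theta)$, each edge is present independently with probability $p=d/n$. Each vertex is independently *marked* with probability $\theta$, and is latent if it is marked and has at least two children. Let $\xi_v$ consist of the mark of $v$ and its outgoing edges. The $\xi_v$ are independent.

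We will use the Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1). It says that the variance of a function of the $\xi_v$ is at most half the sum, over $v$, of the expected squared change when $\xi_v$ is resampled.

**Lemma 1** *For small $\eta>0$, the models can be coupled so that whp the edge set and the latent set of $\mathcal G(n,d,\theta)$ contain those of $\mathcal I(n,d-\eta,\theta-\eta)$ and are contained in those of $\mathcal I(n,d+\eta,\theta+\eta)$.*

**Proof** Give every pair and every vertex an independent uniform label in $[0,1]$. Obtain the independent models by thresholding the labels. Obtain $\mathcal G$ by taking the pairs, and then the eligible vertices, with the smallest labels. By the law of large numbers, the largest labels taken are $(d+o(1))/n$ and $\theta+o(1)$. ■

**Paths and districts.** A *trek* is a path with no collider. A *blanket path* is a path whose non-colliders are all latent. Paths of length zero are allowed. Both classes are closed under taking subpaths.

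Let $H$ be the undirected graph on all $n$ vertices formed by the edges of $G$ with a latent tail. Every path in $H$ is a blanket path. Let $G_m$ and $H_m$ be the restrictions to the vertices $1,\dots,m$.

The *exits* of a vertex $w$ are the observed vertices reached from $w$ by a directed path on which all vertices but the last are latent. An observed vertex is its own only exit. Every vertex has an exit, since sinks are observed. Let $B$ be the graph on $\mathbf O$ that joins any two exits of the same latent vertex. The components of $B$ are the districts. Each edge of $B$ corresponds to a trek that is into both endpoints and has a latent interior.

## 4. The Threshold

### 4.1 Terminal Patterns

We first need an upper bound on what *GES* can output. The following auxiliary lemma adapts Chickering's argument by covered reversals.

**Lemma 2** *Vertices that are adjacent in a terminal pattern are joined in $G$ by a blanket path.*

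**Proof** For $X\in\mathbf A\subseteq\mathbf O$, let $N_{\mathbf A}[X]$ contain $X$ and all $Y\in\mathbf A$ that are d-connected to $X$ given $\mathbf A\setminus\{X,Y\}$. These are the members of $\mathbf A$ joined to $X$, in the moral graph of $\mathbf{An}(\mathbf A)$, by a path with no interior vertex in $\mathbf A$.

Suppose that $W\in N_{\mathbf A}[Z]$, that $Z$ is an ancestor of another member of $\mathbf A$, and that $W$ is not. Then $W$ has no child in $\mathbf{An}(\mathbf A)$. Its moral neighbors are therefore its parents, which are pairwise adjacent. Two paths leaving $W$ can thus be joined without passing through $W$, so $N_{\mathbf A}[W]\subseteq N_{\mathbf A}[Z]$. Removing $Z$ from $\mathbf A$ leaves the moral graph unchanged and only allows paths to pass through $Z$. Hence

$$N_{\mathbf A\setminus\{Z\}}[W]=(N_{\mathbf A}[W]\cup N_{\mathbf A}[Z])\setminus\{Z\}=N_{\mathbf A}[Z]\setminus\{Z\}. \tag{3}$$

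Take a DAG $F$ in the pattern and a topological order of $F$. If $\mathbf A$ is the initial segment ending at $Z$, the parents of $Z$ in $F$ include $N_{\mathbf A}[Z]\setminus\{Z\}$, by weak union. By the intersection property of d-separation, these smaller parent sets already define a Markov DAG. Since the pattern is terminal, they are exactly the parent sets of $F$.

Now let $Z$ be the first vertex that comes after one of its descendants in $G$, and let $W$ immediately precede $Z$. Then $W$ is not an ancestor in $G$ of an earlier vertex. Nor is it an ancestor of $Z$, since it would then be a proper ancestor of that descendant.

If $W$ and $Z$ are not adjacent in $F$, swap them in the order. Otherwise (3) says that $W\to Z$ is covered. Reversing it gives another DAG in the pattern (Chickering, 1995), and we again swap them. Each swap keeps every correctly ordered ancestor–descendant pair in order. Continue until $Z$ precedes its descendants, and then treat the next such vertex.

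At the end, every initial segment $\mathbf A$ satisfies $\mathbf{An}(\mathbf A)\cap\mathbf O=\mathbf A$. Let $X$ be a parent of the last vertex $Z$ of $\mathbf A$. A path d-connecting $X$ and $Z$ given $\mathbf A\setminus\{X,Z\}$ lies in $\mathbf{An}(\mathbf A)$ and has no non-collider in $\mathbf A$. It is a blanket path. ■

### 4.2 Counting Paths

If $d<d^*$, a *link* is a trek or a blanket path. If $d\ge d^*$, a link is a trek. Let $T(v)$ and $R(v)$ be the sets of vertices joined to $v$ by a trek and by a link, respectively. Thus $\mathbf{An}(v)\subseteq T(v)\subseteq R(v)$.

**Lemma 3** *In $\mathcal I(n,d,\theta)$, for large $n$, the expected number of links between two given distinct vertices is at most $b/n$, where $b=b(d,\theta)$. Moreover, $\log b=o(r(d))$ as $d\uparrow d^*$.*

**Proof** The expected number of directed paths ending at a given vertex is at most $(1+p)^n\le e^d$. Splitting a trek at its highest vertex bounds the expected number of treks between two vertices by $2pe^d+np^2e^{2d}\le(1+de^d)^2/n$.

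Suppose $d<d^*$. Let $z_m$ be $p$ times the expected number of paths in $H_m$, counted as sequences of vertices. A path of $H_{m+1}$ through $w=m+1$ has one of three forms.

- It consists of $w$ alone.
- It extends a path of $H_m$ at one of its two ends. This requires the new edge, a mark at $w$, and a second child of $w$.
- It joins two disjoint paths of $H_m$. This requires the two new edges and a mark at $w$.

Disjoint paths depend on different $\xi_v$. Therefore

$$z_{m+1}\le z_m+p\left[1+2\theta\big(1-(1-p)^{m-1}\big)z_m+\theta z_m^2\right].$$

The bracket is $f(pm,z_m)+O(pz_m)$, and $f$ increases in its second argument. Convergence of Euler's method on $[0,d]$ gives $z_m\le r(pm)+o(1)$, uniformly in $m\le n$.

Let $y_m(v)$ be the expected number of paths in $G_m$ that start at $v$ and on which every tail other than $v$ is latent. The same decomposition gives

$$y_v(v)\le1+z_{v-1},\qquad y_{m+1}(v)\le y_m(v)(1+p+pz_m).$$

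So every $y_m(v)$ is at most $\beta+o(1)$, where $\beta=(1+r(d))\exp\big(d+\int_0^d r\big)$.

Deleting the highest vertex of a blanket path from $u$ to $v$ leaves one or two disjoint paths of this kind, starting at $u$ or $v$. The expected number of blanket paths is thus at most $(1+d\beta+o(1))^2/n$. Take $b=(1+de^d)^2+(2+d\beta)^2$.

Finally, $\int_0^d r\le d^*r(t)+(d^*-t)r(d)$ for every $t<d$, since $r$ increases. Hence $\int_0^d r=o(r(d))$ as $d\uparrow d^*$. ■

Call $v$ *$j$-cyclic* if the union of all walks from $v$ that consist of at most $j$ links contains an undirected cycle.

**Lemma 4** *In $\mathcal I(n,d,\theta)$, for large $n$ and all $k\ge1$,*

$$E|R(v)|^k\le2^kk!\,(1+b)^{2k}. \tag{4}$$

*In both models, whp:*

*(a) $\max_v|R(v)|\le C\log n$ and $\sum_v|R(v)|^2\le Cn$;*

*(b) for each fixed $j$, the union of $R(v)$ over all $j$-cyclic vertices $v$ has at most $\log n$ members.*

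**Proof** Whether a given sequence of vertices is a link depends only on its edges and on the $\xi_u$ of its interior vertices. Call a family of sequences *separate* if they share no edge and no interior vertex of one lies on another. For a separate family these events are independent.

Let $u_1,\dots,u_k\in R(v)$. Start with a link from $v$ to $u_1$. For each later $u_i$, follow a link from $u_i$ toward $v$ until it meets the part already built, and cut the piece that it meets in two. This produces a tree of $2k-1$ separate links, some possibly trivial. There are at most $1\cdot3\cdots(2k-3)\le2^kk!$ shapes. Sum over the positions of the links, from the leaves inward. By Lemma 3 each link contributes at most $1+b$, which proves (4).

By (4), $E\exp\big(|R(v)|/(4(1+b)^2)\big)\le2$. Hence $\Lambda=\max_v|R(v)|$ is $O(\log n)$ whp, and $E\Lambda^6=O(\log^6n)$. Resampling $\xi_w$ affects only links through $w$. So it changes $R(v)$ only if $v\in R(w)$ before or after resampling. The sum $\sum_v|R(v)|^2$ changes by at most $2\Lambda^3$, using the larger of the two values of $\Lambda$. This sum therefore has mean $O(n)$ and variance $O(n\log^6n)$, which proves (a).

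If $v$ is $j$-cyclic, then two of the walks in the definition already have a cycle in their union. Otherwise each vertex would have the same predecessor toward $v$ in the tree of every walk containing it, and the whole union would be a tree.

Traverse these two walks link by link, stopping when the first cycle closes. Each link starts on the tree built so far. It adds at most one subpath, which either hangs from the tree or closes the cycle. Attach a vertex $u\in R(v)$ as above, and cut at $u$, $v$ and all meeting points.

The result is a connected graph with one cycle, made of a bounded number $s$ of separate nontrivial links. It has exactly $s$ endpoints, which include $u$ and $v$. For each of the boundedly many shapes, the expected number of copies is at most $n^s(b/n)^s$. So the expected number of pairs $(v,u)$ is bounded, and Markov's inequality proves (b).

Adding edges or latent variables destroys no link. Lemma 1 and the continuity of $d^*$ therefore transfer (a) and (b) to $\mathcal G$. ■

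### 4.3 The Giant District

**Lemma 5** *Let $d>d^*$. There is $\kappa>0$ such that whp $\mathcal I(n,d,\theta)$ contains $q\ge\kappa n$ disjoint vertex sets, called blocks, with the following properties. Each block is connected in $H$. For any two disjoint families of at least $q/4$ blocks each, some latent vertex has a child in each family.*

**Proof** Fix $t<d^*$, to be chosen later, and put $m_0=\lfloor t/p\rfloor$. The graph $G_{m_0}$ can be coupled inside $\mathcal I(m_0,t,\theta)$. So (4), with $b=b(t,\theta)$, bounds the moments of the size of the component of any vertex in $H_m$, for $m\le m_0$. In particular $E\sum_D|D|^4=O(n)$, where $D$ ranges over the components of $H_m$.

Put $\sigma_m=p\,E\sum_D|D|^2$, and add the vertex $w=m+1$. If $w$ is observed, the sum of squares increases by $1$. If $w$ is latent and has children in the distinct components $D_i$, it increases by

$$1+2\sum_i|D_i|+\sum_{i\ne i'}|D_i||D_{i'}|.$$

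Given $H_m$, the components contain children of $w$ independently, with probabilities $\pi_D=p|D|-O(p^2|D|^2)\le p|D|$. The probability that $D$ contains a child and $w$ is latent is at least $\theta\pi_D(1-e^{-pm}-p|D|)$. For two distinct components, the corresponding probability is $\theta\pi_D\pi_{D'}$.

Put $W=\sum_D|D|\pi_D$, so that $EW=\sigma_m-O(1/n)$. The expected increase is at least

$$1+2\theta(1-e^{-pm})EW+\theta EW^2-O(1/n).$$

Since $EW^2\ge(EW)^2$, we obtain $\sigma_{m+1}\ge\sigma_m+pf(pm,\sigma_m)-O(n^{-2})$. Euler's method gives $\sigma_{m_0}\ge r(t)-o(1)$.

Let $J$ be the least positive integer with $2^J\ge8d(1+b)^4$. By (4) with $k=2$, components of size at least $2^J$ contribute at most $1$ to $\sigma_{m_0}$. So for some power of two $K<2^J$, the expected number of components with size in $[K,2K)$ is at least

$$\frac{r(t)-2}{4dJ}\cdot\frac n{K^2}.$$

Put $\varepsilon=1-d^*/d$ and $A=32e^{2d}/(\varepsilon\theta d^2)$. By Lemma 3, $J=o(r(t))$ as $t\uparrow d^*$. We can therefore fix $t$ so that this expectation is at least $2An/K^2$.

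Changing one edge changes the number of such components by at most two. By Efron–Stein its variance is $O(n)$. So whp there are at least $q=\lceil An/K^2\rceil$ of them, and we take $q$ of them as the blocks. Since $K<2^J$, we have $q\ge\kappa n$ with $\kappa=A4^{-J}$.

At least $\varepsilon n$ vertices lie above $m_0$, and their $\xi_w$ are independent of the blocks. Fix two disjoint families. Each covers at least $Kq/4$ vertices, and $Kq\le n$. A given vertex above $m_0$ is marked and has a child in both families with probability at least

$$\theta\big(1-e^{-pKq/4}\big)^2\ge\theta\left(\frac{de^{-d}Kq}{4n}\right)^2.$$

Such a vertex is latent. The probability that there is none is at most $\exp(-\varepsilon\theta d^2e^{-2d}Aq/16)=e^{-2q}$. There are at most $3^q$ pairs of families, and $3<e^2$. ■

**Lemma 6** *Let $d>d^*$. There is $c>0$ such that whp in $\mathcal G(n,d,\theta)$, deleting any $cn$ or fewer vertices from $B$ leaves a component with at least $cn$ vertices.*

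**Proof** The conclusion of Lemma 5 survives the addition of edges and latent variables. By Lemma 1 it holds in $\mathcal G$. By Lemma 4(a) and Cauchy–Schwarz, every set $\mathbf Z$ has at most $\sqrt{Cn|\mathbf Z|}$ ancestors. Put $c=\kappa^2/(16C)$, and delete a set $\mathbf Z$ with $|\mathbf Z|\le cn$. At least $3q/4$ blocks contain no ancestor of $\mathbf Z$.

The exits of any vertex form a nonempty clique of $B$. Along an edge of $H$, the exits of the child are among those of the parent. Hence the exits of the vertices in each of these blocks avoid $\mathbf Z$ and lie in one component of $B-\mathbf Z$. Assign the block to that component.

Suppose that every component received fewer than $q/4$ blocks. We could then divide the components into two groups, each receiving at least $q/4$ blocks. A latent vertex with a child in both families would give an edge of $B-\mathbf Z$ between the groups, which is impossible.

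So some component has ancestors in at least $q/4$ disjoint blocks. Its size is at least $(q/4)^2/(Cn)\ge cn$. ■

### 4.4 The Size of the Pattern

**Theorem 7** *In $\mathcal G(n,d,\theta)$, whp:*

*(a) for every $d$, the true PAG has $O(n)$ edges;*

*(b) if $d<d^*(\theta)$, every terminal pattern has $O(n)$ edges and maximum degree $O(\log n)$;*

*(c) if $d>d^*(\theta)$, every Markov DAG contains a clique of size $\Omega(n)$, and so has $\Theta(n^2)$ edges.*

**Proof** Vertices adjacent in the PAG are marginally dependent, so they are joined by a trek. Lemma 4(a) gives (a), and together with Lemma 2 it gives (b).

For (c), take a Markov DAG $F$ and a topological order of it. Let $D(Y)$ be the component of $Y$ in the restriction of $B$ to $Y$ and its predecessors. For $X\in D(Y)\setminus\{Y\}$, concatenate the treks along a path from $X$ to $Y$ in $D(Y)$. This walk d-connects $X$ and $Y$ given all other predecessors of $Y$. Hence $X$ is a parent of $Y$ in $F$.

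Call $Y$ *heavy* if $|D(Y)|\ge cn$, with $c$ from Lemma 6. There are more than $cn$ heavy vertices. Otherwise we could delete them all and retain a component of size at least $cn$, whose last vertex would be heavy.

By averaging, some vertex belongs to $D(Y)$ for at least $c^2n$ heavy vertices $Y$. If $Y$ and $Y'$ are two of these and $Y$ is earlier, then $D(Y)\subseteq D(Y')$. So $Y$ is a parent of $Y'$, and these vertices form a clique. ■

### 4.5 The Cost of the Tests

**Theorem 8** *In $\mathcal G(n,d,\theta)$, whp the following holds for every terminal pattern PAT. If $d<d^*(\theta)$, steps B and D of GFCI make $n^{O(1)}$ tests. If $d>d^*(\theta)$, step D makes $2^{\Omega(n)}$ tests.*

**Proof** First let $d<d^*$. Step B is polynomial by Theorem 7(b). After it, the endpoints of each edge of $Q$ are joined by a blanket path (Lemma 2). They are also joined by a trek, since they survived the marginal test.

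Let $Y$ be a vertex that is not 2-cyclic. For each neighbor $X$ of $Y$ in $Q$, there is exactly one link $\pi_X$ from $Y$ to $X$. It is both a trek and a blanket path, so its interior is latent. We claim that if $\langle X,Y,Z\rangle$ is a triangle or a collider in $Q$, then the first edges of $\pi_X$ and $\pi_Z$ have the same head.

For a triangle, the trek and the blanket path from $X$ to $Z$ both lie in the tree of walks from $Y$. They coincide, so they have a latent interior and avoid $Y$. Hence $\pi_X$ and $\pi_Z$ begin with the same edge.

For a collider, note that step C′ puts an arrowhead at $Y$ on the edge from $X$ only if some observed set omitting $Y$ separates $X$ from another neighbor $W$ of $Y$. If $\pi_X$ were out of $Y$, then $\pi_X$ and $\pi_W$ would form a walk without colliders that d-connects $X$ and $W$ given any such set. So $\pi_X$ is into $Y$, and likewise $\pi_Z$. This proves the claim.

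The heads of all edges on a blanket path lie in one component of $H$, because consecutive edges share a head or meet at a latent non-collider. Consider a path $X_0,\dots,X_l$ as in the definition of **Possible-D-Sep**, with no 2-cyclic interior vertex. By the claim, the heads of all edges on its links lie in one component of $H$.

Each of $X_0$ and $X_l$ is in this component or is a parent of one of its members. Joining them through the component gives a walk whose non-colliders are latent. The portion from the last visit to $X_0$ to the next visit to $X_l$ is a blanket path. So $X_l\in R(X_0)$.

For a general path, apply this from its last 2-cyclic interior vertex. We obtain

$$\textbf{Possible-D-Sep}(X)\subseteq R(X)\cup\bigcup_{v\text{ 2-cyclic}}R(v).$$

By Lemma 4 this set has size $O(\log n)$, so step D is polynomial.

Now let $d>d^*$, and take $X$ in a component of $B$ of size at least $cn$. Every other member $V$ of the component is dependent on $X$ given all remaining observed variables. So the MAG has a path from $X$ to $V$ whose interior vertices are colliders. The edges of this path are never removed from $Q$.

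Let $\langle U,Y,Z\rangle$ be a triple on this path that is not a triangle in $Q$. No set containing $Y$ separates $U$ and $Z$. The triple cannot be an unshielded non-collider in *PAT*, because *PAT* is Markov. Step C′ therefore orients it as a collider.

Thus **Possible-D-Sep**$(X)$ contains every such $V$. An edge of the MAG at $X$ is never removed, so step D tests it against at least $2^{cn-2}$ sets. ■

The exponential cost can be avoided by running the hybrid search locally.

**Algorithm 1: Local *GFCI***

```
Data: Data
Result: PAG
1. Test every pair for marginal independence. Let W(X) contain X and the
   variables dependent on X. Give each independent pair the empty Sepset.
2. For each dependent pair X, Y, run GFCI on W(X) ∪ W(Y). If X and Y are
   adjacent in its output, join them. Otherwise record a subset of
   W(X) ∪ W(Y) that separates them as Sepset(X,Y).
3. Orient the resulting graph by steps F and G of FCI.
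```

**Theorem 9** *Under the assumptions of Section 3, Algorithm 1 outputs the true PAG for every $G$. For every $d$ and $\theta$, whp in $\mathcal G(n,d,\theta)$ it uses $n^{O(1)}$ distinct tests and local scores, each involving $O(\log n)$ variables.*

**Proof** By faithfulness, $W(X)\cup W(Y)$ contains all observed ancestors of $X$ and $Y$. So it contains a separating set if one exists. *GFCI* is correct on any set of observed variables (Ogarrio et al., 2016, Theorem 7). Step 2 therefore finds the true adjacencies and valid separating sets, from which *FCI* orients the PAG. Finally, $W(X)\subseteq T(X)$. By Lemma 4(a), each of the at most $n^2$ runs involves $O(\log n)$ variables, and these have polynomially many subsets. ■

### 4.6 Finite Samples

The extra edges of Theorem 7(c) might be too weak ever to affect a search. The next theorem rules this out. As in the original simulations, let the model be linear Gaussian, with coefficients in $\pm[0.2,1.5]$ and error variances in $[1,3]$. Write $\rho$ for partial correlation.

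**Theorem 10** *Let $d>d^*(\theta)$. There are $c',\gamma>0$ such that, for each fixed integer $k\ge2$, whp in $\mathcal G(n,d,\theta)$ the following holds for all such parameters. In every DAG $F$ over $\mathbf O$ with at most $c'kn$ edges, at least $c'n$ vertices $Y$ have at most $k$ parents and a non-descendant $X$, not a parent, with*

$$|\rho(X,Y\mid\mathbf{Parents}(Y,F))|\ge k^{-\gamma}.$$

*Consequently:*

*(a) every distribution $P'$ that is Markov to such an $F$ has $\mathrm{KL}(P\|P')\ge c'nk^{-2\gamma}/2$;*

*(b) if the score is the Gaussian log-likelihood minus a penalty $\tau\ge0$ per edge, and the sample size $N$ satisfies $N/(\tau+\log n)\to\infty$, then the number of edges per variable at the end of the forward phase of GES tends to infinity in probability.*

**Proof** Take $c$ from Lemma 6 and put $c'=c/8$. Discard the vertices with $|T(v)|>K$ and the $(k+2)$-cyclic vertices. By Lemma 4 there is a constant $K$, independent of $k$, for which at most $cn/4$ vertices are discarded.

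Fix a topological order of $F$. Let $h=O(\log k)$ be the least integer with $(1+c/4)^h>k+1$. Call a retained vertex $Y$ *rich* if more than $k+1$ vertices are within distance $h$ of it, in the restriction of $B$ to $Y$ and its retained predecessors.

Suppose that at most $cn/4$ vertices are rich, and delete them. Around the last remaining vertex, all balls of radius at most $h$ have at most $k+1$ members. So for some $i<h$, the sphere of radius $i+1$ has at most $c/4$ times as many members as the ball of radius $i$. Delete the sphere, set the ball aside, and repeat on what remains.

In total we have discarded or deleted at most $3cn/4$ vertices, and all components left have size at most $k+1$. This contradicts Lemma 6. So more than $cn/4$ vertices are rich, and at least $c'n$ of them have at most $k$ parents in $F$.

Let $Y$ be one of these, with parent set $\mathbf S$. Its ball contains a vertex outside $\mathbf S\cup\{Y\}$; let $X$ be a nearest one. Then $B$ has a path from $Y$ to $X$ with at most $h$ edges, all of whose vertices are retained. Its set $\mathbf S_0$ of interior vertices lies in $\mathbf S$.

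Let $G'$ be the component of $Y$ in the restriction of $G$ to $\mathbf{An}(\mathbf S\cup\{X,Y\})$. Each edge of $G'$ lies on a walk from $Y$ made of at most $k+2$ treks. So $G'$ is a tree. The other components are independent of it and can be ignored.

The treks along our path in $B$ form a walk in $G'$ that d-connects $Y$ and $X$ given $\mathbf S$, and also given $\mathbf S_0$. The unique path from $Y$ to $X$ in $G'$ therefore does both. It has at most $hK$ edges. Its vertices are ancestors of retained vertices, so each has at most $K$ ancestors and $K$ children. Their variances, and those of $\mathbf S_0$, are bounded by a constant $\nu=\nu(K)$.

Given $\mathbf S$, the endpoints and non-colliders of this path form a Gaussian Markov chain. Thus $\rho(X,Y\mid\mathbf S)$ is the product of $\rho(U,V\mid\mathbf S)$ over consecutive members $U,V$ of the chain. Consider the precision matrix of $(U,V)$ given $\mathbf S$. Its diagonal entries are at most those of the full precision matrix, hence at most $1+2.25K$. We find its off-diagonal entry by integrating out the side branches of the tree.

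- Suppose $U\to V$, with coefficient $\beta$. The entry has magnitude $|\beta|/s^2$. Here $s^2\le\nu$ is the variance of $V-\beta U$ given the members of $\mathbf S$ in the other parent branches of $V$.
- Suppose $U\to M\leftarrow V$, with coefficients $\beta,\beta'$. The entry has magnitude $|\beta\beta'|/(s^2+1/I)$. Here $s^2\le\nu$ is defined likewise from $M-\beta U-\beta'V$, and $I$ is the precision of the likelihood for $M$ supplied by the members of $\mathbf S$ in its child branches. We set $I=\infty$ if $M\in\mathbf S$. Since $M$ has a descendant in $\mathbf S_0$ at distance at most $K$, we have $I\ge0.2^{2K}/\nu$.

Each factor therefore has magnitude at least a constant $\rho_0(K)\in(0,1)$. The product has magnitude at least $\rho_0^{hK}\ge k^{-\gamma}$, for a suitable $\gamma$ independent of $k$.

For (a), the chain rule bounds the divergence below by the sum, over $Y$, of the mutual information between $Y$ and its predecessors given its parents. Each vertex just found contributes at least $-\frac12\log(1-k^{-2\gamma})\ge k^{-2\gamma}/2$.

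For (b), fix $k$ and a small $\eta>0$. For any $k+2$ Gaussian variables, the sample covariance lies between $1-\eta$ and $1+\eta$ times the true covariance in the positive semidefinite order, except with probability $e^{-\Omega(N)}$ (Vershynin, 2018, Theorem 4.6.1). Since $N/\log n\to\infty$, whp this holds for all such sets simultaneously. Adding $X\to Y$ then raises the log-likelihood by at least

$$\frac N2\left(k^{-2\gamma}-\log\frac{1+\eta}{1-\eta}\right)>\tau.$$

So the forward phase cannot stop with $c'kn$ or fewer edges. Since $k$ is arbitrary, (b) follows. ■

## 5. The Simulation Settings

Ogarrio et al. (2016) generated 1000-variable graphs with 1000 or 2000 edges and 50 or 200 latent variables. The bounds in (2) are enough to classify all four settings.

| Edges | Latents | $d$ | $\theta$ | Range of $d^*(\theta)$ | Pattern edges | Tests |
|---|---|---|---|---|---|---|
| 1000 | 50 | 2 | 0.185 | 2.90–3.66 | $O(n)$ | polynomial |
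| 2000 | 50 | 4 | 0.095 | 4.29–5.11 | $O(n)$ | polynomial |
| 1000 | 200 | 2 | 0.739 | 1.22–1.83 | $\Theta(n^2)$ | exponential |
| 2000 | 200 | 4 | 0.379 | 1.87–2.56 | $\Theta(n^2)$ | exponential |

Table 1: Large sample behavior of *GFCI* as $n$ grows with the edge and latent ratios held fixed.

This does not conflict with the short running times reported in that study. Those runs used at most 2000 samples, an increased penalty, and conditioning sets of bounded size, whereas Table 1 describes the limit in which *GFCI* is guaranteed to be correct.

Denser graphs need very few latent variables to cross the threshold. Since $\theta>\lambda$, (2) shows that $\lambda d^2\ge\pi^2/4$ is sufficient. At average degree 10, it is enough to hide 2.5% of the variables.

## 6. Discussion

A PAG records only dependencies that no conditioning set removes. These require a trek, and in a sparse random DAG each vertex is joined by treks to only a few others. A Markov DAG must also record the dependencies created by conditioning on earlier variables. Those spread through colliders, and above $d^*$ they reach a fixed fraction of the graph. Theorem 7(c) shows that a better DAG search cannot prevent this. Theorem 9 shows that restricting the variables given to each search does.

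Several questions remain open. We have not treated $d=d^*$, and our constants are too crude to predict edge counts at $n=1000$. Theorem 8 counts tests, and does not bound the running time of *GES* itself. Theorem 10(b) applies to any DAG that no edge insertion improves, but it does not control how many edges a final backward phase removes at a finite sample size. Finally, we do not know whether Algorithm 1 retains the small sample accuracy that motivated *GFCI*.

## References

M. Aizenman and C. M. Newman. Tree graph inequalities and critical behavior in percolation models. *Journal of Statistical Physics*, 36:107–143, 1984.

B. Awerbuch. Complexity of network synchronization. *Journal of the ACM*, 32(4):804–823, 1985.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

D. M. Chickering. A transformational characterization of equivalent Bayesian network structures. In *Proceedings of UAI*, 1995.

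D. M. Chickering. Optimal structure identification with greedy search. *Journal of Machine Learning Research*, 3:507–554, 2002.

D. M. Chickering and C. Meek. Finding optimal Bayesian networks. In *Proceedings of UAI*, 2002.

T. Claassen, J. M. Mooij, and T. Heskes. Learning sparse causal models is not NP-hard. In *Proceedings of UAI*, 2013.

D. Colombo, M. H. Maathuis, M. Kalisch, and T. S. Richardson. Learning high-dimensional directed acyclic graphs with latent and selection variables. *Annals of Statistics*, 40(1):294–321, 2012.

G. Elidan, N. Lotner, N. Friedman, and D. Koller. Discovering hidden variables: A structure-based approach. In *Advances in Neural Information Processing Systems 13*, 2000.

B. Frot, P. Nandy, and M. H. Maathuis. Robust causal structure learning with some hidden variables. *Journal of the Royal Statistical Society B*, 81(3):459–487, 2019.

D. Ghosh, S. Renooij, and A. V. Kononova. How does Bayesian causal discovery fail? Characterising structural consequences in linear Gaussian networks under latent confounding. arXiv:2607.09449, 2026.

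C. Gonzales and A.-H. Valizadeh. A full DAG score-based algorithm for learning causal Bayesian networks with latent confounders. arXiv:2408.11181, 2024.

H. Jeong, A. Ejaz, J. Tian, and E. Bareinboim. Testing causal models with hidden variables in polynomial delay via conditional independencies. arXiv:2409.14593, 2024.

S. L. Lauritzen, A. P. Dawid, B. N. Larsen, and H.-G. Leimer. Independence properties of directed Markov fields. *Networks*, 20:491–505, 1990.

M. J. Luczak and C. McDiarmid. Bisecting sparse random graphs. *Random Structures and Algorithms*, 18:31–38, 2001.

J. M. Ogarrio, P. Spirtes, and J. Ramsey. A hybrid causal search algorithm for latent variable models. In *Proceedings of the Eighth International Conference on Probabilistic Graphical Models*, 2016.

J. Ramsey, B. Andrews, and P. Spirtes. Efficient latent variable causal discovery: Combining score search and targeted testing. arXiv:2510.04263, 2025.

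T. Richardson and P. Spirtes. Ancestral graph Markov models. *Annals of Statistics*, 30(4):962–1030, 2002.

J. Spencer and N. Wormald. Birth control for giants. *Combinatorica*, 27:587–628, 2007.

J. Tian and J. Pearl. A general identification condition for causal effects. In *Proceedings of AAAI*, 2002.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
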